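# How Wide Must One Rectifier Layer Be to Separate Unions of Convex Sets?

Claude

*Autonomous unpublished manuscript*

## Abstract

An, Boussaid and Bennamoun (2015) showed that two rectifier layers with $O(L^2)$ units make two pattern sets linearly separable whenever each set splits into $L$ pieces whose convex hulls avoid those of the other set. They left open what a single layer can do. This paper determines the cost of removing the second layer, up to logarithmic factors in the exponent: when the hulls are an inverse polynomial distance apart, the worst-case width is $\exp(\tilde\Theta(\sqrt L))$. The lower bound holds for finite sets in the unit ball, with no restriction on the weights or on the output margin. It holds even when all $2L$ pieces are pairwise linearly separable. In that case one distance preserving layer of quadratic width separates each piece from all the others, yet separating the two unions requires stretched-exponential width.

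## 1. Introduction

The hidden layers of a classification network must deliver classes that the output layer can separate linearly. How many layers and units this takes depends on the geometry of the classes.

An et al. (2015) measure this geometry by a *disjoint convex hull decomposition*. The two classes are split into $L_1$ and $L_2$ pieces so that pieces from different classes have disjoint convex hulls. If $L_1=1$, one rectified linear transformation (RLT) with $L_2$ units achieves linear separability. In general they use two RLTs with $L_1(L_2+1)$ units, and they note that the separating power of a single hidden layer is unclear. For finite sets, one layer can always memorize the points. The question is therefore whether one layer, like two, can make do with polynomially many units in the number of *pieces*.

Known depth separations do not answer this. The separations between one and two hidden layers of Eldan & Shamir (2016), Daniely (2017), Safran et al. (2024) and Safran (2026) concern the approximation of function values, whereas a classifier only needs the right signs. Exponential lower bounds for signs have been proved by rank methods under restrictions on the hidden weights (Forster et al., 2001; Mukherjee & Basu, 2017). None of these results concerns classes with few convex pieces. Such classes look easy, since every two opposing pieces are already separated by a hyperplane.

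We show that the second layer cannot be removed at polynomial cost, and we identify the exponent. There are three contributions. **1) A Sharp Width Law** – At inverse polynomial margin, the logarithm of the worst-case width of one layer is $\sqrt{\min(L_1,L_2)}$ up to logarithmic factors. **2) The Sign Rank of Tournaments** – Deciding from pairwise comparisons which of two teams of $L$ players contains the undefeated player has sign rank $\exp(\Omega(\sqrt L))$. **3) A Reduction for Arbitrary Weights** – Wherever a one-hidden-layer classifier keeps its decision on a small ball, it agrees in sign with a single function of polynomial rank. This transfers the second result to networks.

**Notations:** We write $[m]=\{1,\dots,m\}$, $\mathrm{CH}$ for the convex hull, and $B(\mathbf z,\delta)$ for a closed Euclidean ball. An RLT with $M$ units is a map $\mathbf x\mapsto\max(0,W^T\mathbf x+\mathbf b)\in\mathbb R^M$. A set $S$ is *$h$-dense* in a set $K$ if every point of $K$ is within distance $h$ of a point of $S$. Logarithms are natural. The symbols $c$, $C$, $O(\cdot)$ and $\lesssim$ refer to positive absolute constants.

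Section 2 states the main theorem and introduces the hard pattern sets. Section 3 proves the upper bound. Sections 4 and 5 prove the two halves of the lower bound, which Section 6 combines. Section 7 discusses earlier work and open questions.

## 2. Decomposition of Pattern Sets with a Margin

**Definition 1.** *Two finite sets $\mathcal X_1,\mathcal X_2$ in the unit ball of $\mathbb R^n$ have an $(L_1,L_2,\delta)$-decomposition if $\mathcal X_k=\bigcup_{i=1}^{L_k}\mathcal X_k^i$, with nonempty and possibly repeated pieces, and*
$$\operatorname{dist}\big(\mathrm{CH}(\mathcal X_1^i),\mathrm{CH}(\mathcal X_2^j)\big)\ge2\delta\quad\text{for all }i,j.$$
*Let $M^*(L_1,L_2,\delta)$ be the least $M$ such that every such pair, in every dimension, is made linearly separable by some RLT with at most $M$ units.*

**Theorem 2.** *For all sufficiently large $L_1$, all $L_2\ge L_1$ and all $0<\delta\le1/(250L_1^3)$,*
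$$c\sqrt{L_1}\ \le\ \log M^*(L_1,L_2,\delta)\ \le\ C\sqrt{L_1\log L_2}\,\log(L_2/\delta).\tag{1}$$

The lower bound comes from the decision regions of a one-versus-one classifier.

**Definition 3 (Tournament Polytopes).** *Let $m=2L$, $n=\binom m2$ and $R=44n$. Index the coordinates of $\mathbf z\in\mathbb R^n$ by the pairs $u<v$ of players in $[m]$, and put $z_{vu}=-z_{uv}$. Define*
$$\mathcal P_v=\{\mathbf z\in[-R,R]^n:\ z_{vu}\ge\tfrac12\text{ for all }u\ne v\}.$$
*The label of player $v$ is $+1$ if $v\le L$ and $-1$ otherwise.*

Thus $\mathcal P_v$ consists of the score tables in which $v$ beats everyone. The coordinate $z_{uv}$ separates $\mathcal P_u$ from $\mathcal P_v$ with a gap of $1$. After division by $R\sqrt n$, the polytopes lie in the unit ball at mutual distance at least $2\delta_L$, where
$$\delta_L=\frac1{2R\sqrt n}\ge\frac1{250L^3}.\tag{2}$$

These sets are easy for the networks of An et al. (2015). The sum $\sum_{u\ne v}\max(0,-z_{vu})$ vanishes on $\mathcal P_v$ and is at least $1/2$ on every other polytope. Hence their distance preserving *bidirectional rectifier* $\mathbf z\mapsto(\max(0,\mathbf z),\max(0,-\mathbf z))$ makes each polytope linearly separable from the rest. A second layer of $m$ units then separates the two labels.

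## 3. From Convex Inseparability to Linear Separability in One Layer

We use the following result of Buhrman et al. (1999). For $0<\varepsilon\le1/3$, the product of $L$ bits is approximated within $\varepsilon$ on $\{0,1\}^L$ by a polynomial of degree $O(\sqrt{L\log(1/\varepsilon)})$.

**Theorem 4.** *If $L_1\le L_2$ and $0<\delta\le 1$, then $M^*(L_1,L_2,\delta)\le(2L_2/\delta)^{O(\sqrt{L_1\log(2L_2)})}$.*

**Proof:** Choose affine functions $t_{ij}$ with unit gradients such that $t_{ij}\le-\delta$ on $\mathcal X_1^i$ and $t_{ij}\ge\delta$ on $\mathcal X_2^j$. They satisfy $|t_{ij}|\le2$ on the unit ball.

Put $\varepsilon=1/(8L_2)$, and let $p$ be a multilinear polynomial of degree $d=O(\sqrt{L_1\log(2L_2)})$ that approximates the product of $L_1$ bits within $\varepsilon$. By multilinearity, $|p(\mathbf s)-\prod_is_i|\le\varepsilon$ on all of $[0,1]^{L_1}$.

Let $q$ be the Fejér mean of order $D$ of $\operatorname{sign}(\sin t)$. Its values and its Fourier coefficients are bounded by $1$ in modulus. For a suitable $D=O(L_1/(\varepsilon\delta))$, we have $|q(t)-\operatorname{sign}t|\le\varepsilon/L_1$ whenever $\delta\le|t|\le2$. Set
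$$s_{ij}=\frac{1+q(t_{ij}(\mathbf x))}2,\qquad f(\mathbf x)=\sum_{j=1}^{L_2}p(s_{1j},\dots,s_{L_1j}).$$
On $\mathcal X_1$ every product $\prod_is_{ij}$ is at most $\varepsilon$, so $f\le1/4$. On $\mathcal X_2$ one product is at least $1-\varepsilon$ and the others are nonnegative, so $f\ge3/4$.

In the variables $2s_i-1$, the coefficients of $p$ are Fourier coefficients on the cube and have modulus at most $2$. Expanding $q$ and taking real parts writes $f$ as a sum of at most $J=L_2(L_1+1)^d(2D+1)^d$ terms $a\cos(\mathbf w^T\mathbf x+b)$, with $|a|\le2$ and $\|\mathbf w\|\le dD$. Piecewise linear interpolation approximates each term within $1/(8J)$ on the unit ball using $O(dDJ)$ rectifiers. Thresholding the sum at $1/2$ separates the sets with $O(dDJ^2)$ units. □

## 4. From One Hidden Layer to Low Rank: The Role of the Margin

A *gated function* with $M$ gates has the form
$$g(\mathbf x)=\ell_0(\mathbf x)+\sum_{j=1}^M\ell_j(\mathbf x)\,\mathbb 1[\mathbf w_j^T\mathbf x>b_j],\tag{3}$$
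where the $\ell_j$ are affine and $\|\mathbf w_j\|=1$. An affine function of the output of an RLT is of this form. Let $H_j$ be the hyperplane of gate $j$. The *distance* between gates $i$ and $j$ is $\min_\pm\|(\mathbf w_i,b_i)\pm(\mathbf w_j,b_j)\|$.

Gaussian smoothing makes a gated function nearly low rank. The difficulty is that the Gaussian tail may see enormous values of the wrong sign. We will therefore simplify the gates and weights first, and use the next lemma to control the errors this introduces.

### 4.1. Separated Gates

**Lemma 5.** *Let $g$ have at most $M$ gates, at mutual distance at least $s\in(0,1]$, with all $|b_j|\le B$ for some $B\ge1$. Let $Z$ be a standard Gaussian vector. Put $I=\mathbb E|g(Z)|$ and $\tau=cs/(MB)$, where $c$ is small enough. Then, for every gate $i$ and every $0<\lambda\le\tau$,*
$$\mathbb E\|\nabla g(Z)\|\lesssim\frac{M}{\tau^2}I,\qquad \mathbb E\big[|g(Z)|;\ \operatorname{dist}(Z,H_i)\le\lambda\big]\lesssim\frac{MB\lambda}{\tau}I.\tag{4}$$

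**Proof:** By reversing gates and adjusting the $\ell_j$, which changes $g$ only on a null set, we may assume all $b_j\ge0$. Let $\varphi$ be the standard normal density. Then $\varphi(b_j+t)$ and $\varphi(b_j)$ are comparable for $|t|\le2\tau$.

For a nonzero, possibly degenerate normal variable $V$, put $\nu(V)=|\mathbb EV|+\operatorname{sd}(V)$. The normal density gives $\Pr(|V|\le\theta\nu(V))\lesssim\theta$ for $\theta>0$. Consequently
$$\mathbb E[|V|;\mathcal E]\gtrsim\nu(V)\ge\mathbb E|V|\quad\text{whenever }\Pr(\mathcal E)\ge\tfrac12.\tag{5}$$

Fix $j$, and let $U$ be a standard Gaussian vector on $H_j$, centred at $b_j\mathbf w_j$. For $i\ne j$ let $V=\mathbf w_i^TU-b_i$. For the purpose of bounding $\nu(V)$, orient gate $i$ so that the angle $\alpha$ between $\mathbf w_i$ and $\mathbf w_j$ is at most $\pi/2$. Then $V$ has mean $b_j\cos\alpha-b_i$ and standard deviation $\sin\alpha$. Since
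$$\|\mathbf w_i-\mathbf w_j\|\le\sqrt2\sin\alpha,\qquad |b_i-b_j|\le|\mathbb EV|+B\sin\alpha,$$
we get $\nu(V)\ge s/(3B)$. By a union bound, the event $\mathcal E$ that $U$ is farther than $\tau$ from all other hyperplanes has probability at least $1/2$.

On $\mathcal E$, only gate $j$ switches along the segment $U+t\mathbf w_j$, $|t|\le\tau$. There $g$ has two affine pieces, whose difference is $\ell_j$. An affine function of $t$ has comparable $L^1$ norms on $[-\tau,0]$ and $[0,\tau]$. So the integral of $|\ell_j|$ over the segment is at most a constant times that of $|g|$. Applying (5) for each $t$ yields
$$\varphi(b_j)\int_{-\tau}^{\tau}\mathbb E|\ell_j(U+t\mathbf w_j)|\,dt\lesssim I.\tag{6}$$
The mean of $\ell_j(U+t\mathbf w_j)$ has slope $\mathbf w_j^T\nabla\ell_j$ in $t$. Its standard deviation is the norm of the component of $\nabla\ell_j$ along $H_j$. Hence (6) implies
$$\varphi(b_j)\big(\mathbb E|\ell_j(U)|+\|\nabla\ell_j\|\big)\lesssim I/\tau^2.$$

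Write $\mathbb 1_j$ for the indicator of gate $j$. Since $\varphi(b_j+t)\le\varphi(b_j)e^{-t^2/2}$ for $t\ge0$, both $\mathbb E[|\ell_j|\mathbb 1_j]$ and $\|\nabla\ell_j\|\,\mathbb E\mathbb 1_j$ are $O(I/\tau^2)$. By (3) and (5), $\|\nabla\ell_0\|\lesssim\mathbb E|\ell_0|\lesssim MI/\tau^2$. Thus
$$\Lambda=\|\nabla\ell_0\|+\sum_j\|\nabla\ell_j\|\mathbb 1_j$$
satisfies $\mathbb E\Lambda\lesssim MI/\tau^2$. As $\|\nabla g\|\le\Lambda$, the first inequality follows.

For the second, let $S$ be the slab of points within $\lambda$ of $H_i$. Conditionally on $\mathbb 1_j=1$, the variable $\mathbf w_i^TZ$ is a combination of a truncated normal variable of density $O(B)$ and an independent standard normal variable. The squares of the two coefficients sum to one, so its density is $O(B)$. Therefore $\mathbb E[\Lambda;S]\lesssim B\lambda\,\mathbb E\Lambda$.

Next put
$$\Gamma(\mathbf x)=|g(\mathbf x)|+\sum_j|\ell_j(\mathbf x)|\,\mathbb 1[\operatorname{dist}(\mathbf x,H_j)\le\tau].$$
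By (6), $\mathbb E\Gamma\lesssim MI$. For $0\le t\le\tau$, a gate that differs at $\mathbf x$ and $\mathbf x+t\mathbf w_i$ has its hyperplane within $\tau$ of the latter point. Hence
$$|g(\mathbf x)|\le\Gamma(\mathbf x+t\mathbf w_i)+\tau\Lambda(\mathbf x).$$
Average over $t$ and integrate over $S$. The Gaussian densities at the two points are comparable, so
$$\mathbb E[|g|;S]\lesssim\frac\lambda\tau\mathbb E\Gamma+\tau B\lambda\,\mathbb E\Lambda\lesssim\frac{MB\lambda}\tau I.$$
□

### 4.2. Arbitrary Gates and Weights

**Theorem 6.** *Let $M\ge2$ and $0<\delta\le1/2$, and let $f$ be a gated function on $\mathbb R^n$ with at most $M$ gates. There is a function $F$ with the following properties.*

*1) Every matrix with entries $F(\mathbf x-\mathbf y)$ has rank at most $(M/\delta)^C$.*

*2) If $\|\mathbf z\|\le1$ and $f$ has one strict sign on a set that is $(\delta/M)^{CM}$-dense in $B(\mathbf z,\delta)$, then $F(\mathbf z)$ has that strict sign.*

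**Proof:** The function $f$ factors through the orthogonal projection onto the span of the $\mathbf w_j$ and $\nabla\ell_j$. This projection preserves the hypothesis of 2), so we may assume $n\le2M+1$. Put
$$T=(M/\delta)^A,\qquad\sigma=\delta/\sqrt T,\qquad h=1/\lceil T^{4M+1}\rceil,$$
where $A$ is a large absolute constant. The constants implicit below do not depend on $A$. We prove 2) for $h$-dense sets and the positive sign. The negative sign is symmetric, with the same $F$.

*Step 1: Merging nearby gates.* We only use the values of $f$ on $B(\mathbf 0,2)$, so gates with $|b_j|>2$ can be absorbed into $\ell_0$. For $i=0,\dots,M$, join two remaining gates if their distance is at most $T^{-2i}$. The connected components refine as $i$ grows, so two consecutive partitions agree. Hence there is an $s\in[T^{-2(M-1)},1]$ for which the components are more than $s$ apart and have diameter at most $Ms/T^2$.

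Replace each gate by a fixed representative of its component, or by the complement of that representative, according to orientation. This gives a gated function $\tilde f$ with gates more than $s$ apart. It equals $f$ at every point of $B(\mathbf 0,2)$ farther than $\rho=3Ms/T^2$ from the representative hyperplanes. Note that $h\le\rho$.

*Step 2: Bounding the coefficients.* For a set $J$ of gates of $\tilde f$, let $\ell_J=\ell_0+\sum_{j\in J}\ell_j$. For $\mathbf p\in h\mathbb Z^n\cap[-3,3]^n$, the quantity $\ell_J(\mathbf p)/h$ is a linear form in the $O(M^2)$ coefficients of the $\ell_j$. Its entries are integers of modulus at most $3/h$.

Require each of these forms to be $\ge1$, $=0$ or $\le-1$, according to its present sign. This finite system is feasible by scaling. Applying Cramer's rule to a minimal face and clearing the common denominator gives an integer coefficient vector with the same signs and entries at most $\exp(O(M^3\log T))$ in modulus. Let $g$ be the resulting gated function, with affine parts $\ell'_j$.

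Suppose $f>0$ on a set that is $h$-dense in $B(\mathbf z,\delta)$. Call $\mathbf x\in B(\mathbf z,\delta)$ *good* if it is farther than $2\rho$ from every representative hyperplane. A point $\mathbf x'$ of the dense set within $h$ of a good $\mathbf x$ has the same set $J$ of active gates, and $\ell_J(\mathbf x')=f(\mathbf x')>0$. So $\ell_J$, and hence $\ell'_J$, is positive at some vertex of the grid cube containing $\mathbf x'$. Thus at every good point
$$g(\mathbf x)\ge-2h\sqrt n\,\|\nabla g(\mathbf x)\|,\qquad|g(\mathbf x)|+\|\nabla g(\mathbf x)\|\ge1.\tag{7}$$
The second inequality holds because $\ell'_J$ is nonzero and has integer coefficients.

*Step 3: Smoothing.* Let $X=\mathbf z+\sigma Z$ and $I=\mathbb E|g(X)|$. As a function of $Z$, the function $g$ has offsets $(b_j-\mathbf w_j^T\mathbf z)/\sigma$, bounded by $B=3/\sigma$, and gates at least $s/3$ apart. Apply Lemma 5, in which $\tau$ is of order $s\sigma/M$, with $\lambda=2\rho/\sigma$. For large $A$ we have $\lambda\le\tau$ and
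$$\mathbb E\big(|g(X)|+\|\nabla g(X)\|\big)\le T^{4M}I.$$
Also $\Pr(X\notin B(\mathbf z,\delta))\le2^{n/2}e^{-T/4}$, and the slabs of half-width $2\rho$ have total probability at most $M\lambda$. So $X$ is good with probability at least $1/2$, and (7) gives $I\ge T^{-4M}/2$.

The expectation of the negative part of $g(X)$ has three contributions:

- The good points contribute at most $2h\sqrt n\,T^{4M}I$, by (7).
- The slabs contribute $O(M^2B\lambda/\tau)\,I=O(M^4\delta^{-3}T^{-1/2})\,I$, by (4).
- The exterior of the ball contributes at most $\exp(O(M^3\log T)-T/8)$, by Cauchy–Schwarz.

For large $A$ each is at most $I/16$. Therefore
$$\mathbb Eg(\mathbf z+\sigma Z)\ge T^{-4M}/4.\tag{8}$$

*Step 4: Truncating.* Let $\Phi$ be the normal distribution function and $u_j=(\mathbf w_j^T\mathbf z-b_j)/\sigma\in[-B,B]$. Then
$$\mathbb Eg(\mathbf z+\sigma Z)=\ell_0'(\mathbf z)+\sum_j\Big(\ell_j'(\mathbf z)\Phi(u_j)+\sigma(\mathbf w_j^T\nabla\ell'_j)\varphi(u_j)\Big).$$
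Both $\Phi$ and $\varphi$ are bounded by $e^{3B^2}$ on the complex disc of radius $2B$. Their Taylor polynomials of degree $D=\lceil6B^2\rceil$ therefore have error at most $e^{3B^2}2^{-D}\le e^{-T}$ on $[-B,B]$.

Define $F$ by substituting these polynomials. On the unit ball this changes the value by at most $\exp(O(M^3\log T)-T)$, which is less than the right side of (8). This proves 2).

A polynomial of degree $D$ in $\mathbf w_j^T(\mathbf x-\mathbf y)$ has rank at most $D+1$, and an affine function of $\mathbf x-\mathbf y$ has rank at most $2$. So $F(\mathbf x-\mathbf y)$ has rank at most $2+3M(D+1)$, which proves 1). □

## 5. Tournaments and Their Sign Rank

We keep the parameters of Definition 3.

**Theorem 7.** *Let $F(\mathbf x,\mathbf y)$ be a real matrix indexed by $\mathbf x,\mathbf y\in\{0,\dots,R-1\}^n$. Suppose that its strict sign is the label of $v$ whenever $\mathbf x-\mathbf y\in\mathcal P_v$. Then $\operatorname{rank}F\ge\frac18e^{\sqrt L/300}$.*

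The idea is to let new players overtake the current winner, so that the required sign keeps changing. Each promotion is balanced by an equally likely move in the opposite direction. Together with a little noise, this prevents any Fourier character from reacting quickly. A low-rank matrix can then follow the sign changes only by growing faster than its normalization allows.

### 5.1. Histories

Initially all players are *free*. A *history* $\omega$ is a sequence of rounds. In each round some free players are *used*, one after another in increasing order of index, and each used player is either *promoted* or *retired*. Empty rounds are disregarded, so there are finitely many histories. Let $|\omega|$ be the number of used players.

A history defines a distribution $\mu_\omega$ on $\mathbb Z_R^n$. Let $\eta_v$ and $\eta_{v,j}$, for $v\in[m]$ and $j\ge1$, be independent and uniform on $\{0,1\}$. If neither $u$ nor $v$ is promoted, $z_{uv}$ is uniform on $\mathbb Z_R$, independently of everything else. Otherwise $z_{uv}=s_{uv}+e_{uv}$ modulo $R$, where $s$ and $e$ are antisymmetric and are defined as follows. Let $u$ be the first of the two players to be promoted, and let $j$ be the round of that promotion. Then
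$$s_{uv}=\begin{cases}-3&\text{if $v$ is promoted after $u$},\\ \phantom{-}9&\text{if $v$ is retired after $u$ is promoted},\\ \phantom{-}3&\text{otherwise,}\end{cases}\qquad e_{ab}=\eta_b-\eta_a+\eta_{b,j},\tag{9}$$
where $a=\max(u,v)$ and $b=\min(u,v)$.

Call $\omega$ *decided* if it contains a promotion. Its last promoted player $w$ then satisfies
$$z_{wv}\in\{1,\dots,11\}\quad\text{for all }v\ne w\tag{10}$$
throughout the support of $\mu_\omega$. The *label* of $\omega$ is the label of $w$. If $\omega$ is undecided, $\mu_\omega$ is uniform.

For a function $G$ on $\mathbb Z_R^n$, write $G(\omega)$ for its mean under $\mu_\omega$, and $\|G\|_A$ for the sum of the moduli of its Fourier coefficients. Given a set $P$ of free players, a *$P$-extension* of $\omega$ adds one round, possibly empty, that uses only players of $P$. Define the polynomial
$$\psi(t)=\sum_{\omega'}t^{|\omega'|-|\omega|}(1-2t)^{|P|-|\omega'|+|\omega|}\,G(\omega'),\tag{11}$$
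where $\omega'$ runs over the $P$-extensions. For $0\le t\le1/2$, this is the mean of $G$ when each player of $P$ is independently promoted with probability $t$ and retired with probability $t$.

### 5.2. The Response to One Round

**Lemma 8.** *If $\|G\|_A\le1$, then $|\psi(t)|\le1$ for all complex $t$ with $|t|\le1/576$.*

**Proof:** By linearity we may take $G(\mathbf z)=\exp(\mathrm i\sum_{u<v}\theta_{uv}z_{uv})$, a character. Extend $\theta$ antisymmetrically. Call $\{u,v\}$ an *edge* if $\theta_{uv}\not\equiv0\pmod{2\pi}$. Then $G(\omega')=0$ unless every edge has a promoted endpoint.

Let $S$ be the set of players promoted in $\omega$. Choose a maximal matching among the edges disjoint from $S$, and let $K$ be its set of endpoints. Group the terms of (11) by the outcomes of the players in $P\cap K$. Only outcomes that promote an endpoint of every matching edge contribute. The moduli of their weights sum to at most $1$, because each matching edge contributes a factor of at most $2|t|(1+4|t|)\le1$. It therefore suffices to fix one such outcome and bound by $1$ the weighted sum over the outcomes of $P\setminus K$.

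Let $S'$ consist of $S$ and the promoted players of $P\cap K$. Suppose that $v\in P\setminus K$ has an edge to a player outside $S'$. By maximality of the matching, that player is in $K$, so it is not promoted. Hence only terms that promote $v$ survive, and $v$ contributes a factor $t$. Promote all such $v$.

Let $Q$ be the set of remaining players of $P\setminus K$, and let $\omega^\circ$ be the extension in which all of $Q$ stay free. Every edge at $v\in Q$ has its other endpoint $u$ in $S'$. The first promotion on this edge occurs in the round of $u$, whatever happens to $v$. Consequently the noise terms on all edges are the same for all outcomes of $Q$.

Now consider $s_{uv}$ on such an edge. If $u\in S'\setminus S$ and $u>v$, then (9) gives $s_{uv}=3$ for all three outcomes of $v$. For every other $u\in S'$, its value is $3$, $-3$ or $9$ as $v$ is free, promoted or retired. Put
$$\alpha_v=\sum_{u\in S'}\theta_{uv},\qquad\gamma_v=\sum_{u\in S'\setminus S,\ u>v}\theta_{uv},\qquad\beta_v=\alpha_v-\gamma_v.$$
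Promoting $v$ multiplies the mean of the character by $e^{-6\mathrm i\beta_v}$, and retiring $v$ multiplies it by $e^{6\mathrm i\beta_v}$. The weighted sum over the outcomes of $Q$ is thus
$$G(\omega^\circ)\prod_{v\in Q}\big(1-2t(1-\cos6\beta_v)\big).\tag{12}$$

Assume $G(\omega^\circ)\ne0$, and let $j$ be the new round. The independent bits $\eta_v$ and $\eta_{v,j}$ enter the character with frequencies $\alpha_v$ and $\gamma_v$. With $d_v=\sin^2(\alpha_v/2)+\sin^2(\gamma_v/2)$, it follows that
$$|G(\omega^\circ)|\le\prod_{v\in Q}|\cos(\alpha_v/2)\cos(\gamma_v/2)|\le\exp\Big(-\frac12\sum_{v\in Q}d_v\Big).$$
On the other hand, $1-\cos6\beta_v\le72\sin^2(\beta_v/2)\le144d_v$. So the product in (12) has modulus at most $\exp(288|t|\sum_vd_v)$. For $|t|\le1/576$, the modulus of (12) is at most $1$. □

Let $\omega^{v+}$ and $\omega^{v-}$ be the extensions that only promote $v$ and only retire $v$, respectively.

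**Lemma 9.** *Let $k\ge2$, $\kappa=2k/L\le1$ and $\varepsilon\ge e^{-k}$. Let $G$ be real with $\|G\|_A\le1$, and let $|P|\le L$. Suppose that $|G(\omega')|\le\varepsilon e^{\kappa(|\omega'|-|\omega|)}$ for every $P$-extension $\omega'$ of $\omega$. Then*
$$\Big|\sum_{v\in P}\big(G(\omega^{v+})+G(\omega^{v-})-2G(\omega)\big)\Big|\le20000\,k^2\varepsilon.\tag{13}$$

**Proof:** The sum is $\psi'(0)$. For $0\le t\le1/2$,
$$|\psi(t)|\le\varepsilon\big(1+2t(e^\kappa-1)\big)^L\le\varepsilon e^{8kt}.$$
By Lemma 8, $\psi(t)e^{-8kt}$ has modulus at most $e^{k/72}$ on the disc of radius $1/576$. Let $p$ be its Taylor polynomial of degree $d=\lfloor2k\rfloor\ge3k/2$. On $[0,1/1152]$ the Taylor error is at most $e^{k/72}2^{-d}\le\varepsilon$, so $|p|\le2\varepsilon$ there. The Markov brothers' inequality gives
$$|p'(0)|\le2\cdot1152\,d^2\cdot2\varepsilon\le18432\,k^2\varepsilon.$$
Finally, $\psi'(0)=p'(0)+8k\psi(0)$. □

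### 5.3. From Sign Changes to Large Rank

We use the following theorem of Forster (2002). Suppose that a finite family of at least $r$ vectors in $\mathbb R^r$ has every $r$ of its members linearly independent. Then, after a suitable invertible linear map and rescaling to unit length, the average of $\mathbf a\mathbf a^T$ over the family is $1/r$ times the identity.

**Proof of Theorem 7:** Let $r$ be the rank, and write $F(\mathbf x,\mathbf y)=\mathbf a_{\mathbf x}^T\mathbf b_{\mathbf y}$ with vectors in $\mathbb R^r$. A small perturbation preserves the prescribed signs, puts the $\mathbf a_{\mathbf x}$ in general position, and makes all $\mathbf b_{\mathbf y}$ nonzero. Apply Forster's map to the $\mathbf a_{\mathbf x}$ and its inverse transpose to the $\mathbf b_{\mathbf y}$, and normalize all vectors.

Now set $\mathbf b_{\mathbf y}=\mathbf 0$ unless $\mathbf y\in\{11,\dots,R-12\}^n$. The retained fraction of columns is $(1-22/R)^n\ge1/2$. With $\mathbf y$ uniform on $\mathbb Z_R^n$ and addition modulo $R$, define
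$$G_1(\mathbf z)=\mathbb E_{\mathbf y}\,\mathbf a_{\mathbf y+\mathbf z}^T\mathbf b_{\mathbf y},\qquad G_2(\mathbf z)=\mathbb E_{\mathbf y}\,(\mathbf a_{\mathbf y+\mathbf z}^T\mathbf b_{\mathbf y})^2.$$
Both are correlations of vector-valued functions of norm at most one, using tensor squares for $G_2$. Parseval's identity and Cauchy–Schwarz give $\|G_1\|_A,\|G_2\|_A\le1$. The uniform mean $\varepsilon_0$ of $G_2$ is at least $1/(2r)$.

For a retained $\mathbf y$, adding the coordinates in (10) causes no wraparound. So if $\mathbf z$ is in the support of a decided history, $\mathbf a_{\mathbf y+\mathbf z}^T\mathbf b_{\mathbf y}$ has the sign of its label and modulus at most one. Hence
$$\operatorname{label}(\omega)\,G_1(\omega)\ge G_2(\omega)\ge0\quad\text{for every decided }\omega.\tag{14}$$

Put $k=\log(8r)\ge 2$ and $\kappa=2k/L$, and suppose that $k<\sqrt L/300$. Then $e^\kappa\le3/2$ and $20000k^2<L/4$.

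We first claim that some decided history satisfies $G_2(\omega)>\frac14\varepsilon_0e^{\kappa|\omega|}$. Suppose not. Undecided histories have $G_2(\omega)=\varepsilon_0$, so Lemma 9 applies to $G_2$ and the empty history, with $P=[L]$ and $\varepsilon=\varepsilon_0$. Each summand in (13) is at most $(e^\kappa/4-1)\varepsilon_0\le-\varepsilon_0/2$. This contradicts (13) and proves the claim.

Now choose a decided history $\omega$ that maximizes $|G_1(\omega)|e^{-\kappa|\omega|}$, and let $\varepsilon=|G_1(\omega)|$. By the claim and (14),
$$1\ge\varepsilon\ge e^{-k}e^{\kappa|\omega|}.$$
Thus $\varepsilon\ge e^{-k}$ and $|\omega|\le L/2$. Let $P$ be the set of free players whose label is opposite to that of $\omega$. Then $L/2\le|P|\le L$.

All $P$-extensions are decided, so maximality gives the hypothesis of Lemma 9 for $G_1$. For $v\in P$, the history $\omega^{v+}$ has the opposite label. By (14) and maximality,
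$$\operatorname{label}(\omega)\big(G_1(\omega^{v+})+G_1(\omega^{v-})-2G_1(\omega)\big)\le(e^\kappa-2)\varepsilon\le-\varepsilon/2.$$
The left side of (13) is therefore at least $L\varepsilon/4$, a contradiction. □

## 6. Classification Power of One Hidden Layer

**Theorem 10.** *For all sufficiently large $L$ there are finite sets $\mathcal S_v\subset\mathcal P_v/(R\sqrt n)$, $v\in[2L]$, with the following property. Every RLT that makes $\bigcup_{v\le L}\mathcal S_v$ and $\bigcup_{v>L}\mathcal S_v$ linearly separable has at least $e^{c\sqrt L}$ units.*

**Proof:** Let $M_0=\lceil e^{\sqrt L}\rceil$, and let $C$ be the constant of Theorem 6. Choose each $\mathcal S_v$ to be finite and $(\delta_L/M_0)^{CM_0}$-dense in its scaled polytope.

Suppose that $M$ units suffice. We may assume $2\le M\le M_0$. Since the sets are finite, a small change of the output bias gives a gated function $f$ with at most $M$ gates whose strict sign on $\mathcal S_v$ is the label of $v$. Let $F$ be given by Theorem 6 with $\delta=\delta_L$.

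Let $\mathbf x,\mathbf y\in\{0,\dots,R-1\}^n$ with $\mathbf x-\mathbf y\in\mathcal P_v$. By integrality, the winning scores are at least $1$ and all coordinates have modulus at most $R-1$. So $B(\mathbf x-\mathbf y,1/2)\subset\mathcal P_v$. After scaling, this ball has radius $\delta_L$, and hence $F((\mathbf x-\mathbf y)/(R\sqrt n))$ has the sign of the label of $v$. Theorems 6 and 7 give
$$(M/\delta_L)^C\ge\tfrac18e^{\sqrt L/300},$$
and (2) completes the proof. □

**Proof of Theorem 2:** The upper bound is Theorem 4. For the lower bound take $L=L_1$ in Theorem 10. By (2), its sets have an $(L_1,L_2,\delta)$-decomposition, after repeating pieces if necessary. □

**Distance Preserving Networks.** An orthogonal bidirectional RLT in the sense of An et al. (2015) is a special RLT, so the lower bound applies to it. Conversely, the construction in their Lemma 12 turns a separating RLT with $M$ units into an orthogonal bidirectional one with $2(M+n)$ units. The same width law therefore governs distance preserving layers, apart from the additive term in the dimension.

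**Remarks.** 1) The lower bound used only the form (3). It also holds for threshold units, leaky rectifiers, and any piecewise affine activation with a bounded number of pieces.

2) Hardness disappears when the pairwise separators come from one score per piece. Suppose that affine scores $s_1,\dots,s_m$, with gradients of norm at most one, satisfy $s_v\ge s_u+\delta$ on piece $v$ for all $u\ne v$. Put $\lambda=\log(4m)/\delta$. Then $\sum_v\pm e^{\lambda s_v}$ realizes any labelling of the pieces, even if each term is multiplied by a factor in $[1,2]$. Interpolating each exponential on the unit ball to this accuracy takes $O(\lambda)$ rectifiers, so $O(m\log m/\delta)$ units suffice.

## 7. Discussion

For classes with $L$ convex pieces each and inverse polynomial margin, two rectifier layers need only $O(L^2)$ units, while one layer needs $\exp(\tilde\Theta(\sqrt L))$ in the worst case. The quantity $\min(L_1,L_2)$, by which An et al. (2015) distinguish convexly separable sets from inseparable ones, also governs the cost of using a single layer.

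**Related Work.** The data model, the bidirectional rectifier and the two-layer construction are taken from An et al. (2015). Liu & Yang (2026) give unbounded sets in $\mathbb R^3$, labelled by the parity of their orthant, that no single hidden layer separates. Their argument uses the behaviour of the network at infinity. Telgarsky (2016) separates depths using oscillations whose number grows with the depth. Safran et al. (2024) prove an approximation lower bound on the unit ball under an exponential bound on the weights, and Safran (2026) proves exponential $L^2$ separations, including one on the unit cube.

Sign rank was applied to depth-two circuits with small hidden weights by Forster et al. (2001), and to rectifier networks with restricted hidden weights by Mukherjee & Basu (2017). Chattopadhyay & Mande (2018) show that small depth-two threshold circuits can have stretched-exponential sign rank. Theorem 6 therefore needs its hypothesis on neighbourhoods. Our hard problem is a two-label version of the SINK function of Chattopadhyay et al. (2020). With exclusive-or in place of integer comparison, SINK has polynomial approximate rank.

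Several ideas in the proofs are borrowed. Using Forster's normalization to bound a mean square from below follows Razborov & Sherstov (2010). Forcing growth through repeated sign changes and Markov's inequality goes back to Beigel (1994), and deriving a Markov-type bound from analyticity in a disc is in the spirit of Borwein et al. (1999). Sign-preserving reduction of coefficients is classical (Muroga et al., 1961; Frank & Tardos, 1987). Summing approximate conjunctions, as in Theorem 4, follows Klivans & Servedio (2004). The main new ingredient is the family of distributions (9), with the dimension-free estimate of Lemma 8.

**Implications for Network Design.** A one-hidden-layer network with one output per class solves the $2L$-class tournament problem at quadratic width. Merging the classes into two before choosing the network raises the required width to $\exp(\Omega(\sqrt L))$. Predicting fine labels and merging them afterwards can thus be far more economical than predicting the coarse label directly.

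**Limitations and Future Directions.** The lower bound concerns exact separation, and the finite sets of Theorem 10 are very fine samples of the polytopes. It gives no bound for classifiers that may err on a constant fraction of the data. It also gives none for unrestricted depth-two circuits on Boolean inputs, for which see Kane & Williams (2016). We have not treated smooth activations with unbounded weights, removed the logarithmic factors in (1), or determined the width at margins much larger than $L^{-3}$.

## References

An, S., Boussaid, F., and Bennamoun, M. How can deep rectifier networks achieve linear separability and preserve distances? In *ICML*, 2015.

Beigel, R. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 4:339–349, 1994.

Borwein, P., Erdélyi, T., and Kós, G. Littlewood-type problems on [0,1]. *Proceedings of the London Mathematical Society*, 79:22–46, 1999.

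Buhrman, H., Cleve, R., de Wolf, R., and Zalka, C. Bounds for small-error and zero-error quantum algorithms. In *FOCS*, 1999.

Chattopadhyay, A. and Mande, N. S. A short list of equalities induces large sign rank. In *FOCS*, 2018.

Chattopadhyay, A., Mande, N. S., and Sherif, S. The log-approximate-rank conjecture is false. *Journal of the ACM*, 67(4), 2020.

Daniely, A. Depth separation for neural networks. In *COLT*, 2017.

Eldan, R. and Shamir, O. The power of depth for feedforward neural networks. In *COLT*, 2016.

Forster, J. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65(4):612–625, 2002.

Forster, J., Krause, M., Lokam, S. V., Mubarakzjanov, R., Schmitt, N., and Simon, H. U. Relations between communication complexity, linear arrangements, and computational complexity. In *FSTTCS*, 2001.

Frank, A. and Tardos, É. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7:49–65, 1987.

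Kane, D. M. and Williams, R. Super-linear gate and super-quadratic wire lower bounds for depth-two and depth-three threshold circuits. In *STOC*, 2016.

Klivans, A. R. and Servedio, R. A. Learning DNF in time $2^{\tilde O(n^{1/3})}$. *Journal of Computer and System Sciences*, 68(2):303–318, 2004.

Liu, Y. and Yang, J. Two-layer random ReLU networks can separate disjoint classes. *arXiv:2611.04211*, 2026.

Mukherjee, A. and Basu, A. Lower bounds over Boolean inputs for deep neural networks with ReLU gates. *arXiv:1711.03073*, 2017.

Muroga, S., Toda, I., and Takasu, S. Theory of majority decision elements. *Journal of the Franklin Institute*, 271:376–418, 1961.

Razborov, A. A. and Sherstov, A. A. The sign-rank of AC$^0$. *SIAM Journal on Computing*, 39(5):1833–1855, 2010.

Safran, I. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. *arXiv:2608.23877*, 2026.

Safran, I., Reichman, D., and Valiant, P. Depth separations in neural networks: Separating the dimension from the accuracy. *arXiv:2402.07248*, 2024.

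Telgarsky, M. Benefits of depth in neural networks. In *COLT*, 2016.
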